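\documentclass[aps,10pt,notitlepage,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}

\title{Ghost melting: Delay training turns ghosts into approximate line attractors\\ in leak-cancelling rank-one networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent neural network (RNN) can learn to wait for a time $T$ by forming a \emph{ghost}, a narrow bottleneck left by a saddle-node bifurcation. Dinc \emph{et al.} showed that this solution has a critical learning rate of order $T^{-4}$. We ask whether training keeps it, using their delayed-activation task in the limit of infinite output confidence. Our main result concerns rank-one networks of any width whose readout weights are trained and can cancel the leak. From every initialization with delay at most $T$, and for every sufficiently small constant learning rate, gradient descent converges to the same solution, up to an oscillation on the scale of one step. This solution is an approximate line attractor, with speed of order $1/T$ along the whole trajectory. Its critical learning rate is of order $T^{-2}$ and is the largest among all solutions. For smooth units, learning rates of order $T^{-4}$ already suffice, provided that no bottleneck forms at the starting point or the threshold. The proof rests on a dissipation law: small gradient steps of either sign reshape the flow irreversibly. For large $T$ and small learning rates, bounded runs of analytic rank-one networks also develop an extended slow region when all weights, a bias and the leak are trained. Finally, we derive the drift of a nondegenerate ghost in any dimension. If the overall speed is trainable, $T$ is large and the learning rate is at most a small multiple of $T^{-4}$, training leaves every compact family of such ghosts.
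\end{abstract}

\maketitle

\section{Introduction}

Two simple mechanisms let a dynamical system produce a long delay. It can move quickly almost everywhere and linger at one narrow bottleneck, or it can move slowly along its entire path. The first mechanism is a ghost. The second is an approximate line attractor, the classical model of neural integration \cite{seung}. Both kinds of slow structure are found in trained RNNs \cite{sussillo,sagodi}. A ghost requires tuning one parameter, whereas a line attractor requires the flow to nearly vanish along a whole curve. It is therefore unclear why learning would build the latter when the former solves the task equally well.

Dinc \emph{et al.} \cite{dinc} gave an analytical account of how ghosts are learned. In their canonical model, the loss drops abruptly after a plateau and then oscillates. A single step can land in a no-learning zone once the learning rate exceeds a critical value of order $T^{-4}$. They attribute this difficulty to the learned solution rather than to the architecture, and they ask whether ghosts are a universal solution on which learning converges. Their experiments contain two further clues: extra trainable parameters stabilize learning, and extended slow regions can appear long after the loss has dropped (their Fig.~4D).

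In this work, we answer that question for a class of rank-one networks, using the same infinite-confidence loss. A ghost is only an intermediate state of training. The oscillations that follow abrupt learning widen the bottleneck until it covers the whole trajectory, a process we call \emph{ghost melting}. The end point does not depend on the initialization, and it is exactly the solution with the largest critical learning rate. In these networks, the scaling imposed by the task is $T^{-2}$, and gradient descent reaches it without any regularizer.

The idea that finite or noisy steps cause a drift toward flat minima is well established \cite{blanc,li,arora,macdonald}. The closest general result is due to Arora, Li and Panigrahi \cite{arora}. For a fixed square-root loss and a vanishing step size, they show that gradient descent tracks a sharpness-reducing flow on the solution manifold. We borrow from Refs.~\cite{li,arora} the device of projecting the iterates along gradient lines. Finite steps are also known to break conservation laws and to balance factorized models \cite{kunin,wang}, and Josz \cite{josz} uses Lyapunov functions to study convergence of normalized gradient descent to flat minima. What we add is the global end point of the drift for nonlinear recurrent dynamics, together with estimates that stay uniform as the loss becomes singular at large $T$. On the RNN side, Ref.~\cite{hazelden} describes the local geometry of learning at bifurcations, and Ref.~\cite{bordelon} analyzes how linear networks learn to integrate. Qian and Pehlevan \cite{qian} show that the minimum-norm solution of a linear recall task resembles a line attractor. Linear networks, however, have no ghosts.

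Section~\ref{sec:mech} introduces the mechanism in an exactly solvable model. Section~\ref{sec:rankone} proves the dissipation law and global convergence for rank-one networks with a trained readout. It then gives weaker conclusions for imperfect leak cancellation and for fully trained networks. Section~\ref{sec:full} treats ghosts in any dimension, and Section~\ref{sec:disc} discusses the scope of the results. Two technical lemmas are proved in the appendices.

\section{Melting mechanism}\label{sec:mech}

\textbf{A note on notation:} We write $|\cdot|$ for the Euclidean norm and $\nabla$ for the gradient in the trainable parameters $\theta$. The letter $\tau$ denotes the delay produced by a network. Integrals without limits are over $\kappa\in[0,1]$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{Setting up the delayed-activation task and the training dynamics}

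The output of the network switches from $0$ to $1$ at the first time $\tau(\theta)$ at which its state reaches a threshold, and then stays at $1$. We set $\tau=\infty$ if this never happens. The target switches at time $T$, and a trial lasts $2T$. Dividing the infinite-confidence loss of Ref.~\cite{dinc} by $T$ gives
\begin{equation}
\mathcal L(\theta)=\min\{|\tau(\theta)-T|/T,\;1\}.
\end{equation}
The solutions form the set $\Sigma_T=\{\tau=T\}$, and the no-learning zone is $\{\tau\ge 2T\}$. Let
\[
g=|\nabla\tau|,\qquad \nu=-\nabla\tau/g,\qquad P=I-\nu\nu^{\mathsf T}.
\]
For any loss that depends on $\theta$ only through $\tau$, a gradient step has the form
\begin{equation}\label{eq:step}
\theta_{k+1}=\theta_k+a_k\,\nu(\theta_k).
\end{equation}
By \emph{gradient descent} we mean gradient descent on $\mathcal L$ with a constant learning rate $\alpha>0$. Outside the no-learning zone this gives $a_k=\pm\alpha g(\theta_k)/T$, with the sign of $\tau(\theta_k)-T$. Either sign is allowed on $\Sigma_T$.

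\begin{definition}[Critical learning rate]
Following Ref.~\cite{dinc}, the critical learning rate of a solution $\theta\in\Sigma_T$ is the rate at which one step reaches the no-learning zone:
\[
\alpha^*(\theta)=\inf\{\alpha>0:\ \tau(\theta+\alpha\nabla\tau(\theta)/T)\ge 2T\}.
\]
\end{definition}

A \emph{gradient line} is an integral curve of $\nu$. We write $\pi(\theta)$ for the point at which the gradient line through $\theta$ meets $\Sigma_T$. Gradient flow conserves $\pi$, so any change in $\pi$ is an effect of finite steps.

\subsection{An exactly solvable canonical model}

We make the curvature trainable in the canonical model of Ref.~\cite{dinc}:
\begin{equation}\label{eq:canon}
\dot\kappa=r+\beta\kappa^2,\qquad \kappa(0)=0,\qquad r,\beta>0 .
\end{equation}
The escape time is $\tau=\pi/(2\sqrt{r\beta})$, so $\nu$ is proportional to $(\beta,r)$. With $s=a/\sqrt{r^2+\beta^2}$, a step sends $(r,\beta)$ to $(r+s\beta,\beta+sr)$. Hence
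\begin{equation}\label{eq:balance}
\beta^2-r^2\ \longmapsto\ (1-s^2)(\beta^2-r^2).
\end{equation}
This is the familiar balancing identity for a product of two parameters \cite{wang}. Forward and backward steps nearly cancel in the delay, but both shrink $\beta^2-r^2$.

Here the identity has a dynamical meaning. In the variable $x\in[0,1]$ defined by $\kappa=\tan(\pi x/2)$, Eq.~\eqref{eq:canon} reads
\begin{equation}\label{eq:phase}
\dot x=\tfrac2\pi\left[r\cos^2(\pi x/2)+\beta\sin^2(\pi x/2)\right].
\end{equation}
The solution with $\beta=1$ is a ghost, with $\alpha^*\sim\frac{3\pi^4}{32}T^{-4}$ \cite{dinc}. The balanced solution $r=\beta$ is the uniform ramp $\dot x=1/T$, with $\alpha^*=\frac{\pi^2}{4}T^{-2}$. We now show that this behavior does not depend on having only two parameters.

\section{Ghost melting in rank-one RNNs}\label{sec:rankone}

\subsection{Connecting the delay to convex geometry}

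Consider the rank-one RNN $\dot x=-x+\sigma(m\,n^{\mathsf T}x+b)$ with $N$ units and $x(0)=0$. Its latent variable $\kappa=n^{\mathsf T}x$ obeys
\begin{equation}\label{eq:latent}
\dot\kappa=f(\kappa)=-\kappa+n\cdot\phi(\kappa),\qquad \phi_i(\kappa)=\sigma(m_i\kappa+b_i).
\end{equation}
We place the threshold at $\kappa=1$ and train the readout weights $n$. We say that the network \emph{can cancel its leak} if $n^\circ\cdot\phi(\kappa)=\kappa$ on $[0,1]$ for some $n^\circ$. One linear unit without bias is enough. So is a pair of opposite softplus units without bias, since $\sigma(u)-\sigma(-u)=u$ for softplus. With $\theta=n-n^\circ$ we arrive at the following setting, which also contains Eq.~\eqref{eq:phase}.

\begin{assumption}[Linear family]
The flow is $f=\theta\cdot\phi$, where $\phi:[0,1]\to\mathbb R^N$ satisfies $|\phi|\le M$ and is $M$-Lipschitz. Some vector $e$ with $|e|\le M$ satisfies $e\cdot\phi\ge1$. The matrix $\int\phi\phi^{\mathsf T}$ has smallest eigenvalue $\lambda_0>0$.
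\end{assumption}

A vector $e$ exists, for large enough $M$, whenever some choice of weights has a finite delay. The last condition loses no generality, because the component of $\theta$ orthogonal to all $\phi(\kappa)$ has no effect and is never updated. Until Section~\ref{sec:all}, the constants $c,C$ and those in $O(\cdot)$ depend only on $M$.

The delay is finite on the open convex cone where the minimal speed $\mu=\min_{[0,1]}f$ is positive. On this cone,
\[
\tau=\int f^{-1},\qquad \nabla\tau=-\int\phi f^{-2},\qquad \nabla^2\tau=2\int\phi\phi^{\mathsf T}f^{-3}.
\]
Thus $\tau$ is strictly convex and homogeneous of degree $-1$. The function $1/\tau$ is homogeneous of degree one and has convex superlevel sets, so it is concave. Pairing $\nabla\tau$ with $e$, and using $\tau^2\le\int f^{-2}\le\tau/\mu$, gives
\begin{equation}\label{eq:g}
\frac{\tau^2}{M}\le\frac1M\int f^{-2}\le g\le \frac{M\tau}{\mu}.
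\end{equation}
We decompose $\theta=h\nu+J$, where $h=\theta\cdot\nu$ and $J=P\theta$. Homogeneity gives $h=\tau/g$.

\begin{proposition}[The most stable solution]\label{prop:opt}
In a linear family, $\Sigma_1$ has a unique point $\theta^*$ of minimal norm. Put $\theta^*_T=\theta^*/T$. Every $\theta\in\Sigma_T$ satisfies
\begin{equation}\label{eq:opt}
\alpha^*(\theta)\le\frac{|\theta^*|^2}{2T^2},
\end{equation}
with equality if and only if $\theta=\theta_T^*$. Moreover,
\begin{equation}\label{eq:PL}
|\theta-\theta_T^*|^2\le|\theta|^2-|\theta_T^*|^2\le|J|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Since $\phi$ is Lipschitz, $\tau$ diverges at the boundary of the cone. Hence $\{\tau\le T\}$ is closed and convex, and it has a unique point closest to the origin. By scaling, this point is $\theta_T^*$. It satisfies $J=0$, and the first inequality in Eq.~\eqref{eq:PL} is the standard property of a closest point.

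Strict convexity gives $\nu(\theta)\cdot(\theta^*_T-\theta)\ge0$, with equality only at $\theta_T^*$. So $h\le|\theta_T^*|$, again with equality only there. Since $|J|^2=|\theta|^2-h^2$, this completes Eq.~\eqref{eq:PL}.

A step from $\theta$ has length $\alpha g/T=\alpha/h$. Concavity of $1/\tau$ gives $\tau(\theta-\frac h2\nu)\ge2T$, so $\alpha^*\le h^2/2$. At $\theta_T^*$ the step is radial, and homogeneity gives $\alpha^*=h^2/2$.
\end{proof}

The flow at $\theta_T^*$ is $\dot\kappa=F(\kappa)/T$, where $F=\theta^*\cdot\phi$ is positive on $[0,1]$ and independent of $T$. The whole segment is therefore an approximate line attractor. Proposition~\ref{prop:opt} shows that no solution can beat the scaling $T^{-2}$. It remains to show that training finds the optimal one.

\subsection{A dissipation law for gradient steps}

We follow the two quantities
\begin{equation}\label{eq:Gamma}
\Psi(\theta)=|\pi(\theta)|^2,\qquad
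\Gamma(\theta)=\frac{2}{gh}\int\frac{(f-h\,\nu\cdot\phi)^2}{f^3}.
\end{equation}
A step changes the speed at $\kappa$ by a relative amount proportional to $\nu\cdot\phi/f$. The number $\Gamma$ is twice the squared coefficient of variation of this amount over the delay period. It measures how far a step is from a uniform rescaling of time. In the canonical model, $\Gamma=[(\beta^2-r^2)/(\beta^2+r^2)]^2$, which is close to one for a ghost and zero for the ramp.

\begin{definition}[Gentle step]
A step from $\theta$ to $\theta+a\nu$ is $\epsilon$-gentle if $|a|\le\epsilon\mu$ and $|\tau-T|\le\epsilon\mu g$ at $\theta$.
\end{definition}

A gentle step changes the speed at each point by a fraction $O(\epsilon)$. At a ghost, where $\mu\asymp T^{-2}$ and $g\asymp T^3$, this allows learning rates as large as a fixed fraction of the critical one. We write $\Delta$ for the change of a quantity over one step.

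\begin{lemma}[Dissipation law]\label{lem:diss}
There is $\epsilon_0>0$, depending only on $M$, such that the following holds for every $\epsilon$-gentle step with $\epsilon\le\epsilon_0$. Along the step, $\pi$ is defined and moves points by at most $2|\tau-T|/g$. On the step and on its image under $\pi$, the quantities $\tau,\mu,g$ vary by factors $1+O(\epsilon)$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item In a linear family, $\Gamma(\pi(\theta))\le C\,\Gamma(\theta)$ and
\begin{equation}\label{eq:diss}
\Delta\Psi=-(1+O(\epsilon))\,a^2\,\Gamma(\theta),\qquad
\Delta\log(g\circ\pi)\le \frac{C\epsilon^2a^2\,\Gamma(\theta)}{\mu h}.
\end{equation}
\item If instead $f=f^\circ+\theta\cdot\phi$ for a fixed continuous function with $|f^\circ|\le\delta\le\mu/2$, then $\frac12\le gh/\tau\le\frac32$ and
\[
\Delta\Psi\le-a^2\left(\Gamma(\theta)/2-C\delta^2/\mu^2\right).
\]
\end{enumerate}
\end{lemma}

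The proof is in Appendix~\ref{app:diss}. The essential point is that the error in the formula for $\Delta\Psi$ is multiplicative and uniform in $T$. It cannot reverse the sign of the drift, either at a very narrow bottleneck or very close to the optimum.

\begin{theorem}[Ghost melting]\label{thm:path}
In a linear family, let $\theta_0,\theta_1,\dots$ be any sequence of $\epsilon_0$-gentle steps of the form \eqref{eq:step}, with arbitrary signs. Then $\Psi_k=\Psi(\theta_k)$ is nonincreasing, and
\[
|\pi(\theta_k)-\theta_T^*|^2\le\Psi_0\exp\Big(-\frac{c\,\lambda_0}{T\,\Psi_0^{3/2}}\sum_{j<k}a_j^2\Big).
\]
In particular, $\pi(\theta_k)\to\theta_T^*$ whenever $\sum_k a_k^2=\infty$.
\end{theorem}

\begin{proof}
We may take $\epsilon_0$ so small that Eq.~\eqref{eq:diss} gives $\Delta\Psi\le-a^2\Gamma/2$. At the point $\pi(\theta_k)$ we have $gh=T$, $f-h\,\nu\cdot\phi=J\cdot\phi$ and $f\le M\Psi_0^{1/2}$. By Eq.~\eqref{eq:PL},
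\[
C\,\Gamma(\theta_k)\ge\Gamma(\pi(\theta_k))\ge\frac{2\lambda_0|J|^2}{TM^3\Psi_0^{3/2}}\ge\frac{2\lambda_0\,(\Psi_k-|\theta_T^*|^2)}{TM^3\Psi_0^{3/2}} .
\]
Each step therefore multiplies $\Psi_k-|\theta_T^*|^2$ by at most $\exp(-c\lambda_0a_k^2T^{-1}\Psi_0^{-3/2})$. The first inequality in Eq.~\eqref{eq:PL} finishes the proof.
\end{proof}

The theorem does not depend on what causes the steps. As long as they are gentle, it covers varying learning rates, other losses of the delay, and targets that jitter from trial to trial.

\subsection{Gradient descent from the plateau to the line attractor}

\begin{theorem}[Global convergence]\label{thm:gd}
In a linear family, run gradient descent from any $\theta_0$ with $\tau(\theta_0)\le T$, and put $R=|\theta_0|$. Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\alpha\le cR^{-2}T^{-4}$, and $\phi\in C^2$ with $|\phi''|\le M$. In addition, either $\phi'(0)=\phi'(1)=0$, or the speeds $f(0)$ and $f(1)$ never fall below $1/(36MRT^2)$ during training.
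\item $\theta_0\in\Sigma_T$ and $\alpha\le c\,T^{3/2}R^{-5/2}g(\theta_0)^{-3}$.
\item $\alpha\le cR^2e^{-8MRT}$.
\end{enumerate}
Then the iterates never enter the no-learning zone. The first index $k_1$ with $\tau(\theta_{k_1})\ge T$ satisfies
\begin{equation}\label{eq:first}
k_1\le\frac{CT}{\alpha\,\tau(\theta_0)^3},\qquad|\theta_{k_1}|\ge|J(\theta_0)| .
\end{equation}
For all $k\ge k_1$,
\begin{equation}\label{eq:conv}
|\pi(\theta_k)-\theta_T^*|\le2R\,\exp\!\big(-c\lambda_0\alpha^2T(k-k_1)/R^3\big).
\end{equation}
Finally, $\limsup_k|T\theta_k-\theta^*|\le C\alpha T^2$.
\end{theorem}

\begin{proof}
We show by induction that $|\theta_k|\le2R$ and $\tau_k<2T$. We treat cases (a) and (c) first.

\emph{Step size.} Suppose $|\theta|\le2R$ and $\tau\le2T$. A minimizer of $f$ has an interval of length $1/2$ on at least one side, and $\mu\le2MR$. At distance $x$ from the minimizer we have $f\le\mu+2MRx$. Therefore
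\[
2T\ge\frac{\log(1+MR/\mu)}{2MR},\qquad\text{so}\qquad\mu\ge MRe^{-4MRT}.
\]
If $|\phi''|\le M$ and $f'$ vanishes at the minimizer, then $f\le\mu+MRx^2$. In that case
\[
2T\ge\frac{\arctan\big(\frac12\sqrt{MR/\mu}\big)}{\sqrt{\mu MR}}\ge\frac1{3\sqrt{\mu MR}},\qquad\text{so}\qquad\mu\ge\frac1{36MRT^2}.
\]
Thus, in cases (a) and (c), the ratio $\alpha/\mu^2$ is as small as we wish when $c$ is small. By Eq.~\eqref{eq:g},
\[
|a|\le2M\alpha/\mu\le\epsilon\mu
\]
for a small $\epsilon\le\epsilon_0/2$. Such a step changes $f$ pointwise by a factor $1+O(\epsilon)$. By Eq.~\eqref{eq:g}, the same holds for $\tau$ and $g$.

\emph{Plateau.} For $k<k_1$ we have $-h_k\le a_k<0$. So the norm decreases, and $\tau_{k+1}\le(1+O(\epsilon))\tau_k<2T$. Convexity and Eq.~\eqref{eq:g} give $\tau_{k+1}-\tau_k\ge\alpha\tau_k^4/(M^2T)$. Hence $\tau^{-3}$ drops by at least $c\alpha/T$ per step, which bounds $k_1$.

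Let $u=1/\tau$ and $G=|\nabla u|$, so that $h=u/G$. Concavity gives
\[
u_{k+1}\le G_k(h_k+a_k),\qquad G_{k+1}\ge\nabla u(\theta_{k+1})\cdot\nu_k\ge G_k .
\]
Thus $0<h_{k+1}\le h_k+a_k$. Since $|\theta_{k+1}|^2=|J_k|^2+(h_k+a_k)^2$, we get $|J_{k+1}|\ge|J_k|$. This proves Eq.~\eqref{eq:first}.

\emph{Oscillations.} Let $d_k=|a_k|g_k$. Each step moves $\tau$ in the direction of $T$ by $(1+O(\epsilon))d_k$, and $d_{k+1}=(1+O(\epsilon))d_k$. The inequality $|\tau_k-T|\le2d_k$ therefore holds at $k_1$ and passes from $k$ to $k+1$. It makes the step $2\epsilon$-gentle. Since $\mu g\le M\tau$, it also keeps $\tau$ in $[T/2,3T/2]$.

By Lemma~\ref{lem:diss}, $\Psi$ does not increase, and $|\theta_k-\pi(\theta_k)|\le4|a_k|\le C\epsilon R$. Hence $|\theta_{k+1}|\le(1+C\epsilon)R\le2R$, which closes the induction.

\emph{Case (b).} Here $k_1=0$, and we add $g_k\le3g_0$ and $\tau_k\ge T/2$ to the induction hypothesis. The bound $f\le\mu+2MRx$ gives $\int f^{-2}\ge1/(6MR\mu)$, so $\mu\ge1/(6M^2Rg)$. It follows that
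\[
\mu_kh_k\ge q:=\frac{T}{108M^2Rg_0^2},\qquad\frac{|a_k|}{\mu_k}\le\epsilon:=\frac{2\alpha}{q}.
\]
Condition (b) makes $\epsilon^2R^2/q$ as small as we wish. Since $q\le\mu_0h_0\le MR^2$, it also makes $\epsilon$ small, and the oscillation argument applies. Summing the first formula in Eq.~\eqref{eq:diss} gives $\sum a_j^2\Gamma_j\le2R^2$. The second formula then gives
\[
\log\frac{g(\pi(\theta_{k+1}))}{g_0}\le \frac{C\epsilon^2R^2}{q}\le\log2 .
\]
So $g_{k+1}\le3g_0$, and the induction closes in this case too.

\emph{Convergence.} For $k\ge k_1$, Eq.~\eqref{eq:g} gives $|a_k|\ge\alpha T/(4M)$. Theorem~\ref{thm:path} now yields Eq.~\eqref{eq:conv}. Lastly,
\[
|\theta_k-\pi(\theta_k)|\le4|a_k|\le\frac{8\alpha\, g(\pi(\theta_k))}{T}\longrightarrow\frac{8\alpha T}{|\theta^*|},
\]
and $|\theta^*|\ge1/M$ because $\max F\ge1$.
\end{proof}

Condition (c) covers every initialization with delay at most $T$. Condition (b) covers a network that starts as a ghost, with $R\asymp1$ and $g\asymp T^3$, and allows $\alpha\asymp T^{-15/2}$. Condition (a) reaches the order $T^{-4}$, which cannot be improved when training starts at a ghost. It needs no assumption on the run for the canonical model \eqref{eq:phase}, where $\phi'$ vanishes at both ends. For Eq.~\eqref{eq:latent}, it is conditional on the speeds at the two ends.

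The theorem has three consequences.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Learning has two stages.} Fix $\theta_0$ off the ray through $\theta^*$, so that $J(\theta_0)\ne0$. By Eq.~\eqref{eq:first}, the network at the end of the plateau has $\max f\ge\sqrt{\lambda_0}\,|J(\theta_0)|$ and $\min f\le1/T$. For large $T$, it waits at a bottleneck. Only the later oscillations make the flow slow everywhere.
\item \emph{Training removes its own fragility.} Once $|\theta_k|\le2|\theta^*|/T$, we may restart from an iterate with $\tau\le T$. Condition (c) then permits a learning rate of order $T^{-2}$ for all later steps.
\item \emph{Temporal scaling emerges.} The limiting trajectories for different delays are one curve, traversed at a rate $1/T$. The loss does not ask for this property, which is observed in cortical timing circuits \cite{jazayeri}.
\end{enumerate}

\subsection{Networks that cancel their leak only approximately}

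A finite $\tanh$ network cannot cancel its leak exactly. For any $n^\circ$, however, Eq.~\eqref{eq:latent} takes the form $f=f^\circ+\theta\cdot\phi$, with the residual $f^\circ=n^\circ\cdot\phi-\kappa$. A polynomially small residual is enough for a finite-time result.

\begin{corollary}\label{cor:tanh}
Let $f=f^\circ+\theta\cdot\phi$, with $\phi$ as above and $|f^\circ|\le\delta$. Run gradient descent from $\theta_0\in\Sigma_T$, where $T\ge1$, and let $R=\max\{1,|\theta_0|\}$. Suppose that $\alpha\le c\mu_*^2$ and $\delta\le c\mu_*(RT)^{-3/2}$ for some $\mu_*>0$. Then within $CR^5T\alpha^{-2}$ steps, either the minimal speed falls below $\mu_*$, or some iterate satisfies
\[
|\tau-T|\le T/2,\qquad\|f\|_{L^2[0,1]}\le C/T,\qquad g\le CT^2 .
\]
\end{corollary}

\begin{proof}
Fix a small $c_1$, and then choose $c$ small in terms of $c_1$. While $\mu_k\ge\mu_*$ and $\Gamma_k\ge c_1(RT)^{-3}$, Lemma~\ref{lem:diss}(ii) gives $\Delta\Psi\le-a^2\Gamma/4$. The oscillation argument of Theorem~\ref{thm:gd} then keeps $|\theta|\le2R$ and $|\tau-T|\le T/2$. Since $|a|\ge\alpha T/(4M)$ and $\Psi_0\le R^2$, this phase lasts at most $CR^5T\alpha^{-2}$ steps.

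Suppose it ends with $\mu\ge\mu_*$ and $\Gamma<c_1(RT)^{-3}$. We have $f\le CR$ and $gh\asymp T$. So for small $c_1$, Eq.~\eqref{eq:Gamma} gives $\|f-h\,\nu\cdot\phi\|_{L^2}\le1/(4T)$. Equation~\eqref{eq:g} gives $h\le C/T$, and therefore $\|f\|_{L^2}\le C/T$. On the other hand, $\|f\|_{L^2}\ge1/\tau\ge1/(2T)$. This forces $Mh\ge1/(4T)$, and hence $g\le CT^2$.
\end{proof}

For example, two low-gain units give $(8\tanh\eta\kappa-\tanh2\eta\kappa)/(6\eta)=\kappa+O(\eta^4)$. For bounded initial weights $n$, this means $R\asymp1/\eta$. The condition on $\delta$ then holds with $\mu_*\asymp1/(RT^2)$ once $\eta$ is a small multiple of $T^{-7/3}$.

\subsection{Training all weights}\label{sec:all}

Convexity is lost when the hidden weights are trained. A scaling symmetry still rules out narrow bottlenecks as end points. Let $\theta=(w,v)$ and $f=w\cdot\phi(\kappa;v)$. An example is
\[
\dot\kappa=w_1-w_2\kappa+\sum_i n_i\tanh(m_i\kappa+b_i),\qquad w=(w_1,w_2,n),\quad v=(m,b).
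\]

\begin{theorem}\label{thm:all}
Let $\phi$ be real-analytic in $(\kappa,v)$, with $\phi_1\equiv1$. For every $R$ there are $B$ and $T_1$ such that, for each $T\ge T_1$, there are $\alpha_T,C_T>0$ with the following property. Run gradient descent with $\alpha\le\alpha_T$ from a point with $\tau\le T$. If $k\ge C_T\alpha^{-2}$ and $|\theta_j|\le R$ for all $j\le k$, then $|\tau(\theta_k)-T|\le T/2$ and $g(\theta_k)\le BT^2$. Moreover, $f\le4/T$ on a subset of $[0,1]$ of measure at least $1/(16B)$.
\end{theorem}

By comparison, a ghost has $g\asymp T^3$, and the corresponding set has measure of order $T^{-1/2}$.

We use two standard facts. First, the integral of a globally subanalytic function, viewed as a function of the remaining parameters, is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ \cite{clr}. Second, in this structure derivatives are definable, definable subsets of $\mathbb R$ are finite unions of points and intervals, and a definable family of nonempty sets indexed by large $T$ has a selection that is $C^1$ for large $T$ \cite{vdd}.

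\begin{proof}
Let $\omega=P\nabla\log g$, which also equals the derivative of $\nu$ along itself. Let $Z$ be the set of points with $|\theta|\le2R$, $\tau<\infty$ and $\omega=0$.

\emph{Stationary points are not sharp.} On $Z$ we have $\nabla\log g=\lambda\nabla\log\tau$ for some number $\lambda$. Under $w\mapsto sw$, the quantities $\tau$, $\nabla_w\tau$ and $\nabla_v\tau$ scale as $s^{-1}$, $s^{-2}$ and $s^{-1}$. Pairing the relation with $(w,0)$ therefore gives
\[
\lambda=\frac{2|\nabla_w\tau|^2+|\nabla_v\tau|^2}{g^2}\le2 .
\]
The set $Z$ is definable, so $\tau(Z)$ is either bounded or contains a half-line. In the second case, select a $C^1$ curve $\theta(T)$ that maximizes $g$ on the compact set $Z\cap\Sigma_T$. Along this curve, $d\log g/d\log T=\lambda\le2$. In both cases there are $B_0$ and $T_1$ such that $g\le B_0T^2$ on $Z\cap\Sigma_T$ for all $T\ge T_1$.

\emph{The iterates descend in $g$.} Fix such a $T$, and let constants depend on it. The set $\{|\theta|\le2R,\ \tau\le2T\}$ is compact, and $g\ge\int f^{-2}$ is bounded below on it. So $|a_k|\asymp\alpha$, and each step moves $\tau$ in the direction of $T$ by an amount $\asymp\alpha$. After $O(1/\alpha)$ steps, $|\tau_k-T|=O(\alpha)$ holds and persists.

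The function $\Phi=\log(g\circ\pi)$ is smooth near $\Sigma_T$ and satisfies $\nabla\Phi\cdot\nu=0$. Differentiating this identity along $\nu$ gives $\nabla^2\Phi[\nu,\nu]=-\nabla\Phi\cdot\omega$, which equals $-|\omega|^2$ on $\Sigma_T$. Hence
\[
\Delta\Phi=-\tfrac12a_k^2\left(|\omega(\pi(\theta_k))|^2+O(\alpha)\right).
\]
By compactness, $|\omega|$ is bounded below on $\Sigma_T\cap\{|\theta|\le2R,\ g\ge2B_0T^2\}$. For small $\alpha$, the value $g(\pi(\theta_k))$ therefore falls below $2B_0T^2$ within $O(\alpha^{-2})$ steps. It never again exceeds that level by more than $O(\alpha^2)$. We take $B=4B_0$.

\emph{The slow region.} Let $E=\{f\le4/T\}$. The time spent outside $E$ is at most $T/4$, so
\[
\frac T4\le\int_Ef^{-1}\le\Big(|E|\int f^{-2}\Big)^{1/2}\le\big(|E|\,BT^2\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Insights for full-rank RNNs}\label{sec:full}

We now consider any smooth system $\dot x=f(x;\theta)$ in $\mathbb R^N$ with a fixed initial state. The delay is the first time at which a smooth readout $\psi(x;\theta)$, initially negative, reaches zero.

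\begin{definition}[Regular ghost parameter]
A parameter value is a regular ghost parameter if the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item The system has an equilibrium $x^\circ$ whose Jacobian has a simple zero eigenvalue and otherwise only eigenvalues with negative real part. The quadratic coefficient on the center manifold is nonzero, and the parameters unfold this saddle-node transversally.
\item The orbit of the initial state converges to $x^\circ$ outside the strong stable manifold, and $\psi<0$ on its closure.
\item The orbit leaving $x^\circ$ along the center manifold reaches $\psi=0$, and its first crossing is transversal.
\end{enumerate}
\end{definition}

These conditions persist along the saddle-node locus, so the regular ghost parameters form a smooth hypersurface $\mathcal F$. Near $\mathcal F$ we write $\theta=y+r\,\mathbf e(y)$. Here $y\in\mathcal F$ is the \emph{footpoint}, and $\mathbf e(y)$ is the unit normal pointing to the side on which the equilibria disappear.

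\begin{lemma}\label{lem:fold}
For small $r>0$ we have $\tau=r^{-1/2}\mathcal A(\sqrt r,y)$, where $\mathcal A(\rho,y)$ is $C^4$ up to $\rho=0$ and $A(y):=\mathcal A(0,y)>0$.
\end{lemma}

This is the classical square-root law in a form that can be differentiated, and Appendix~\ref{app:fold} gives the proof. On $\Sigma_T$ it implies $r\sim A^2/T^2$ and $g/T\sim1/(2r)$. The no-learning zone lies at distance $\sim3r/4$. As in Ref.~\cite{dinc}, we obtain
\begin{equation}\label{eq:A}
\alpha^*=\left(\tfrac32+o(1)\right)A(y)^4\,T^{-4}\qquad(T\to\infty).
\end{equation}
The next theorem shows that gradient steps climb the prefactor of this law. We write $\grad$ for the gradient along $\mathcal F$.

\begin{theorem}[Drift of ghosts in any dimension]\label{thm:full}
Let $\mathcal K\subset\mathcal F$ be compact, and let constants depend on the system and on $\mathcal K$.
\begin{enumerate}[label=(\alph*)]
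\item There is a function $\Phi=\log A(y)+O(r^2)$, constant on gradient lines, with the following property. Let $y\in\mathcal K$, $0<r\le\bar r$ and $|a|\le\bar r$, where $\bar r$ is small. If the step \eqref{eq:step} ends at a point with $r>0$, then
\begin{equation}\label{eq:drift}
\Delta\Phi=a^2\left(|\grad\log A(y)|^2+O(\sqrt{\bar r})\right).
\end{equation}
\item Suppose that the overall speed is trainable. That is, $\theta=(w,v)$, the readout does not depend on $w$, and $f(x;sw,v)=sf(x;w,v)$ for $s>0$. Then $|\grad\log A|\ge1/(2|w|)$ on all of $\mathcal F$. For large $T$ and $\alpha\le cT^{-4}$, start gradient descent from a solution near $\mathcal F$ whose footpoint is in $\mathcal K$. Then the footpoint leaves $\mathcal K$ within $C\alpha^{-2}T^{-4}$ steps, and $|\tau-T|\le T/2$ until it does.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In the coordinates $(r,y)$, the Euclidean metric is $dr^2$ plus a metric on $\mathcal F$ that depends smoothly on $r$. Let $\grad_r$ be the gradient for that metric, and put $\rho=\sqrt r$. By Lemma~\ref{lem:fold},
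\[
\partial_r\tau=-\frac{\mathcal A-\rho\,\partial_\rho\mathcal A}{2\rho^3},\qquad\grad_r\tau=\frac{\grad_r\mathcal A}{\rho}.
\]
Hence $\nu=\mathbf e+O(r)$, and gradient lines satisfy
\[
\frac{dy}{d\rho}=-4\rho^3V(\rho,y),\qquad V=\frac{\grad_r\mathcal A}{\mathcal A-\rho\,\partial_\rho\mathcal A}.
\]
The field $V$ is $C^3$ up to $\rho=0$, where it equals $\grad\log A$. Each gradient line therefore has an end point on $\mathcal F$. Let $\Phi$ be the value of $\log A$ at that end point. Integrating along the line gives
\[
\Phi=\log A(y)+\rho^4W(\rho,y),\qquad W\in C^2,\qquad W(0,y)=|\grad\log A(y)|^2 .
\]
As a function of $\theta$, $\Phi$ has a bounded Hessian. Because the normal lines are straight,
\[
\nabla^2\Phi[\mathbf e,\mathbf e]=\partial_r^2\Phi=2W(0,y)+O(\sqrt r).
\]
Along the step, $r$ is monotone and so stays positive. Also, $y$ changes by $O(\bar r)$, and the direction of the step is $\mathbf e+O(\bar r)$. Since $\nabla\Phi\cdot\nu=0$ at the starting point, Taylor's theorem gives Eq.~\eqref{eq:drift}.

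(b) The function $\tau^{-2}=r/\mathcal A^2$ is $C^1$ up to $\mathcal F$, where its gradient has norm $A^{-2}$. The scaling $w\mapsto sw$ preserves $\mathcal F$ and multiplies $\tau^{-2}$ by $s^2$. It thus multiplies the $w$-component of this gradient by $s$, and the $v$-component by $s^2$. The derivative of $\log A^{-2}$ along the tangent vector $(w,0)$ therefore lies in $[1,2]$. This proves the lower bound on $|\grad\log A|$.

While $y\in\mathcal K$ and $|\tau-T|\le T/2$, we have $r\asymp T^{-2}$, $g\asymp T^3$ and $|a|\asymp\alpha T^2$. For small $c$, the step is a small fraction of $r$. It moves $\tau$ in the direction of $T$ by at most $T/2$, so $|\tau-T|\le T/2$ persists. For large $T$, Eq.~\eqref{eq:drift} shows that each step increases $\Phi$ by at least a constant times $\alpha^2T^4$. Since $\Phi$ is bounded while $y\in\mathcal K$, the claim follows.
\end{proof}

Part (a) applies to the architecture of Ref.~\cite{dinc} with all weights trained. Part (b) applies once its inverse time constant is trained as well. It also applies to $\dot x=-Dx+W\tanh(x)+b$ with trainable $D$, $W$ and $b$.

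\section{Discussion}\label{sec:disc}

\subsection{Why do ghosts melt?}

On the plateau, the gradient $-\int\phi f^{-2}$ gives the most weight to the places where the flow is already slow. The delay is then acquired at a bottleneck, while the rest of the flow stays fast. Gradient flow would stop there. Gradient descent keeps crossing the solution set, and each straight step misses the curved gradient line by an amount of second order. This error is the same for both directions of travel, so it accumulates. Lemma~\ref{lem:diss} shows that the accumulation stops only when a gradient step is a pure rescaling of time, which happens only along the ray of $\theta^*$.

This gives one precise sense in which the loosely constrained parameters of Ref.~\cite{dinc} stabilize learning. Their canonical model has an isolated solution, so its oscillations have no lasting effect. In a linear family, the same oscillations move the remaining parameters to the most stable solution available.

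\subsection{Outlook: Scope and open questions}

All of our results concern a single delay and infinite output confidence. At finite confidence, the loss also rewards a fast crossing of the threshold. That effect can compete with melting, and it may account for the sharpening of the ghost in Fig.~3A of Ref.~\cite{dinc}. For the same reason, our theorems suggest an origin for the extended slow regions in their Fig.~4D but do not establish it.

Convergence to a unique solution is proved only for linear families. In higher dimensions, Theorem~\ref{thm:full} shows that regular ghosts are transient when the overall speed is trainable, but it does not identify what replaces them. Without that symmetry, the function $A$ may have local maxima at which a ghost survives. It remains open whether higher-rank networks settle on line attractors, or whether the same drift leads them to oscillatory timers that tolerate still larger learning rates.

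\appendix

\section{Proof of the dissipation law}\label{app:diss}

We prove both parts of Lemma~\ref{lem:diss} together. Let $f=f^\circ+\theta\cdot\phi$ with $|f^\circ|\le\delta\le\mu/2$. Equation~\eqref{eq:g} is unchanged. We have $gh=\tau-\int f^\circ f^{-2}$, so $\frac12\le gh/\tau\le\frac32$ and $\mu\le Ch$. As in the theory of self-concordant barriers \cite{nn}, we measure errors in the local Hessian norm.

For functions $\chi,\chi'$ on $[0,1]$, define
\[
K\chi=\frac2g\int\phi\,\chi f^{-3}\in\mathbb R^N,\qquad K[\chi,\chi']=\frac2g\int\chi\chi'f^{-3}.
\]
We identify a vector $z$ with the function $z\cdot\phi$. Then $K[z,\chi]=z\cdot K\chi$, and $K=\nabla^2\tau/g$ on vectors. Writing $D_z$ for the derivative in the direction $z$, we have
\begin{equation}\label{eq:ids}
Kf=2\nu,\qquad D_z\nu=-PKz,\qquad D_zJ=Pz+hPKz+K[J,z]\,\nu .
\end{equation}
Let $\tilde J=f-h\nu=J+f^\circ$, so that $\Gamma=K[\tilde J,\tilde J]/h$. The first identity in Eq.~\eqref{eq:ids} gives
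\[
\omega:=P\nabla\log g=-PK\nu=PK\tilde J/h .
\]
A subscript $0$ will denote the value at the starting point $\theta$ of the step. Put
\[
\|\chi\|^2=K_0[\chi,\chi],\qquad L=\frac{2M^3}{\mu_0},\qquad X=\|J_0\|+\|f^\circ\|,\qquad Z=\frac{L^{1/2}X}{h_0}.
\]
By Eq.~\eqref{eq:g}, vectors satisfy $\|z\|\le L^{1/2}|z|$. Also, $\|f^\circ\|^2\le2M\delta^2/\mu_0$.

\emph{Step 1: Local comparison.} On the ball of radius $6\epsilon\mu_0$ around $\theta$, we have $f=(1+O(\epsilon))f_0$ pointwise. Together with Eq.~\eqref{eq:g}, this shows that $\tau,\mu,g,h$ change by factors $1+O(\epsilon)$ and that $\nu=\nu_0+O(\epsilon)$. It also gives
\[
\big|K[\chi,\chi']-K_0[\chi,\chi']\big|\le C\epsilon\|\chi\|\|\chi'\|,
\]
and therefore
\[
|K\chi|\le CL^{1/2}\|\chi\|,\qquad|(K-K_0)\chi|\le C\epsilon L^{1/2}\|\chi\| .
\]
In particular, $|\omega_0|\le CZ$. Let $\theta_s=\theta+s\nu_0$, with $s$ between $0$ and $a$. Then $|\tau(\theta_s)-T|\le3\epsilon\mu_0g_0$. Since $\tau$ changes at rate $g$ along a gradient line, the line through $\theta_s$ reaches $\Sigma_T$ within length $4\epsilon\mu_0$, inside the ball. This proves the statements that precede (i).

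\emph{Step 2: Along the step.} At $\theta_s$ we have $f=\tilde J_0+(h_0+s)\nu_0$. Applying $PK$ and using $PKf=0$ gives
\begin{equation}\label{eq:seg}
PK\nu_0=-\frac{PK\tilde J_0}{h_0+s}=-\omega_0+O(\epsilon Z).
\end{equation}
Since $d\nu/ds=-PK\nu_0$, the vector $\xi=P\nu_0=-P(\nu-\nu_0)$ satisfies
\begin{equation}\label{eq:xi}
\xi=-s\,(\omega_0+O(\epsilon Z)).
\end{equation}
Equation~\eqref{eq:ids} now gives $|dJ/ds|\le CL^{1/2}(X+\|J\|)$, and so $\|dJ/ds\|\le CL(X+\|J\|)$. Because $L|s|\le C\epsilon$, Gronwall's inequality yields
\begin{equation}\label{eq:J}
\|J-J_0\|\le C\epsilon X .
\end{equation}
Next, $\xi\cdot J=\nu_0\cdot J$ vanishes at $s=0$, and
\[
\frac{d}{ds}(\nu_0\cdot J)=|\xi|^2+h\,\xi\cdot PK\nu_0+(\nu_0\cdot\nu)\,J\cdot PK\nu_0 .
\]
The first two terms are $O(|s|h_0Z^2)=O(\epsilon X^2/h_0)$. By Eq.~\eqref{eq:seg}, the third equals $-(\nu_0\cdot\nu)K[J,\tilde J_0]/(h_0+s)$. Using Eq.~\eqref{eq:J} and integrating, we find
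\begin{equation}\label{eq:xiJ}
\xi\cdot J=-\frac{s}{h_0}\left(K_0[J_0,\tilde J_0]+O(\epsilon X^2)\right).
\end{equation}

\emph{Step 3: Along the gradient line from $\theta_s$ to $\pi(\theta_s)$.} Let a prime denote $D_\nu$. Transport $\nu_0$ by the linearized flow $Y'=-PKY$, and extend $\xi$ by $\xi=PY$. Equation~\eqref{eq:ids} gives
\[
\xi'=-PK\xi+K[\xi,\nu]\,\nu,\qquad J'=-PK\tilde J+K[J,\nu]\,\nu .
\]
Hence $|\xi'|\le CL|\xi|$ and $\|J'\|\le CL(X+\|J\|)$. The line has length $O(\epsilon/L)$, so Eqs.~\eqref{eq:xi} and \eqref{eq:J} hold along all of it. In particular, $\omega=\omega_0+O(\epsilon Z)$ there. Furthermore,
\[
|(\xi\cdot J)'|=\big|K[\xi,J]+K[\xi,\tilde J]\big|\le CL^{1/2}|\xi|X\le C|s|LX^2/h_0 ,
\]
so Eq.~\eqref{eq:xiJ} also holds along the whole line.

\emph{Step 4: Conclusion.} The derivative of $\pi(\theta_s)$ in $s$ differs from the transported vector $Y$ by a multiple of $\nu$, and it is tangent to $\Sigma_T$. It therefore equals $\xi$. Thus $d\Psi/ds=2\,\xi\cdot J$, evaluated at $\pi(\theta_s)$. Integrating Eq.~\eqref{eq:xiJ} gives
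\[
\Delta\Psi=-\frac{a^2}{h_0}\left(K_0[J_0,\tilde J_0]+O(\epsilon X^2)\right).
\]
Part (ii) follows from the bounds
\[
K_0[J_0,\tilde J_0]\ge\tfrac34\|\tilde J_0\|^2-\|f^\circ\|^2,\qquad X\le\|\tilde J_0\|+2\|f^\circ\|,\qquad\frac{\|f^\circ\|^2}{h_0}\le\frac{C\delta^2}{\mu_0^2}.
\]

If $f^\circ=0$, then $K_0[J_0,\tilde J_0]=X^2=h_0\Gamma(\theta)$. This is the first formula in Eq.~\eqref{eq:diss}, and Eq.~\eqref{eq:J} gives $\Gamma(\pi(\theta))\le C\,\Gamma(\theta)$. Finally,
\[
\frac{d}{ds}\log g(\pi(\theta_s))=\omega\cdot\xi=-s\,(\omega_0+E_1)\cdot(\omega_0+E_2),\qquad|E_1|,|E_2|\le C\epsilon Z .
\]
The last scalar product is at least $-\frac14|E_1-E_2|^2$. Hence $\Delta\log(g\circ\pi)\le C\epsilon^2a^2Z^2$ for either sign of $a$. Since $Z^2=L\,\Gamma(\theta)/h_0$, this is the second formula in Eq.~\eqref{eq:diss}. \qed

\section{The delay near a regular ghost}\label{app:fold}

We prove Lemma~\ref{lem:fold} near a given point of $\mathcal F$. Here ``smooth'' means $C^j$ for a fixed $j$ that can be taken as large as needed. The reduction theorem for center manifolds and strong stable foliations \cite{shilnikov} provides coordinates $(\kappa,z)$ near $x^\circ$, smooth in the state and in $\theta$, in which
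\[
\dot\kappa=H(\kappa,\theta),\qquad\dot z=\Lambda(\kappa,z,\theta)\,z .
\]
At the saddle-node, all eigenvalues of $\Lambda$ have negative real part. We orient $\kappa$ so that $\partial_\kappa^2H>0$. The Morse lemma with parameters gives $H=\varrho(\theta)+\chi^2$ for a smooth increasing coordinate $\chi(\kappa,\theta)$. Because the unfolding is transversal, $\varrho/r$ is smooth and positive. Fix a small $d>0$ and split the orbit at $\chi=\pm d$.

\emph{Entry.} By condition (ii), the time and place at which the orbit reaches $\chi=-d$ are smooth in $\theta$, and the threshold is not reached before $\chi=d$.

\emph{Passage.} The time from $\chi=-d$ to $\chi=d$ is
\[
\int_{-d}^{d}\frac{\partial\kappa/\partial\chi}{\varrho+\chi^2}\,d\chi .
\]
Only the even part of the numerator contributes. By Whitney's theorem \cite{whitney}, this part is $p(\chi^2,\theta)$ for a smooth function $p$, which we extend smoothly to negative arguments. Write $p(\chi^2,\theta)=p(-\varrho,\theta)+(\varrho+\chi^2)\,p_1(\chi,\theta)$ with $p_1$ smooth. The passage time becomes
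\[
p(-\varrho,\theta)\left[\frac{\pi}{\sqrt\varrho}-\frac{2\arctan(\sqrt\varrho/d)}{\sqrt\varrho}\right]+\int_{-d}^dp_1\,d\chi .
\]
The second term in the bracket is analytic in $\varrho$. So the passage time is a smooth positive multiple of $r^{-1/2}$, plus a smooth function.

\emph{Exit.} During the passage, the linearized equation for $\kappa$ grows at a rate $O(d)$, while the linearized equation for $z$ contracts at a fixed rate. Every forcing term in the variational equations for $z$ contains $z$ or one of its lower derivatives. By induction on the order, and for small $d$, the derivatives of $z(t)$ in $(t,\theta)$ up to order four are $O(e^{-ct})$. The derivatives of the passage time grow only polynomially in $1/r$. Hence the exit value of $z$ and its first four derivatives tend to zero as $r\to0$. By condition (iii), the remaining time to the threshold is a smooth function of this exit value and of $\theta$.

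Adding the three parts gives $\tau=A_1(\theta)\,r^{-1/2}+A_2(\theta)$, where $A_1>0$ and both functions are $C^4$ on $r\ge0$. We take $\mathcal A=A_1+\rho A_2$ with $r=\rho^2$. \qed

\end{document}
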